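# Independence-Number Regret for Adversarial MDPs with Unknown Transitions in the Graph-Feedback Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic inventory control and budgeted bidding, prices change between episodes, the dynamics are unknown, and each decision reveals the outcome of many others. We model such problems as Markov decision processes with adversarial losses, unknown transitions, and a directed feedback graph on the state-action pairs of each stage. We propose *Paced Q-Learning (PQL)* and prove that its regret is $\tilde{\mathcal O}(\sqrt{H^5\alpha K})$ with high probability. Here $H$ is the episode length, $K$ is the number of episodes, and $\alpha$ is the independence number of the graph. The number of states enters only through a logarithm against an adaptive adversary, and not at all against an oblivious one. There is no lower-order term, and the dependence on $\alpha$ and $K$ is optimal up to logarithms.

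## 1 Introduction

We study reinforcement learning (RL) with side observations when an adversary chooses the losses. For single-stage problems, the value of side observations is well understood: regret is governed by the independence number of the feedback graph, however many actions there are. This paper shows that the same quantity bounds the regret in a Markov decision process (MDP) with unknown transitions, however many states there are.

**Motivation** A retailer who observes her sales also knows what she would have sold with less stock. One period therefore supplies a sample transition for a large part of the state-action space. This matters because lead times and shelf lives make that space exponentially large. Her prices and costs, however, need not follow any fixed distribution. Existing RL guarantees address these features separately. Those that exploit feedback graphs need stationary losses, and those that tolerate adversarial losses pay polynomially for the number of states.

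### 1.1 Prior Work

The closest work is Dann et al. [5], who introduced feedback graphs to RL. They assume stationary losses. Their regret scales with the size $M$ of the largest induced acyclic subgraph, and has an additive term proportional to the number of successor states. Their lower bound involves only the independence number $\alpha$. The gap can be large: under one-sided feedback, $\alpha=1$ while $M$ is at least the number of stock levels. Wen, Han and Zhou [18] show that $M$ is unavoidable if an adversary picks the initial states. We show that $\alpha$ suffices when the initial state has a fixed unknown distribution, even if the losses are adversarial.

MDPs with adversarial losses and known transitions were studied in [7, 20]. With unknown transitions and bandit feedback, Jin et al. [10] obtain regret linear in the number $S$ of states per stage, as do Luo, Wei and Lee [13]. The lower bound [6] grows as $\sqrt S$. Tiapkin, Chzhen and Stoltz [17] reach $\sqrt S$ when an oblivious adversary reveals the entire loss function. Our bound gives $\sqrt S$ under bandit feedback and an adaptive adversary, and it decreases further with side observations (Table 1).

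Feedback graphs for bandits are due to Mannor and Shamir [14], with directed graphs treated in [1, 11]. For $H=1$, our model contains contextual bandits with cross-learning and an unknown context distribution. That problem was solved by Schneider and Zimmert [16] and extended to graphs on the actions by Huang and Huang [9]. Like [16], we exploit the slow movement of the policy. For stationary control problems with ordered feedback, see [19] and its references.

Several of our ingredients are known:

- Passing soft-minimum values backward through an episode is mirror descent with a conditional entropy, as in [12].
- Replacing an inverse probability by a waiting time is the idea of geometric resampling [15]. Our decay factor plays the role of implicit exploration [11].
- Evaluating a difference of value functions at a fresh sample recalls Speedy Q-learning [2].
- Our logarithmic truncation follows Catoni [3], and our buffer is the traffic regulator of network calculus [4].

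**Table 1: Regret bounds for episodic MDPs with unknown transitions**

| Algorithm | Losses | Feedback | Regret |
|---|---|---|---|
| Jin et al. [10] | adaptive | bandit | $\tilde{\mathcal O}(H^2S\sqrt{AK})$ |
| Tiapkin et al. [17] | oblivious | all losses | $\tilde{\mathcal O}(\mathrm{poly}(H)\sqrt{SAK})$ |
| Dann et al. [5] | stationary | graph | $\tilde{\mathcal O}(H\sqrt{MK}+H^2M\hat S)$ |
| PQL | adaptive | graph | $\tilde{\mathcal O}(\sqrt{H^5\alpha K})$ |
| PQL | adaptive | one-sided | $\tilde{\mathcal O}(\sqrt{H^5K})$ |
| PQL | adaptive | bandit | $\tilde{\mathcal O}(\sqrt{H^5SAK})$ |

Here $A$ is the number of actions and $\hat S$ bounds the number of successor states. In [5] the kernel is the same at all stages and the initial states are arbitrary.

## 2 Preliminaries

An episode has $H$ stages with disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $S$. It ends in a terminal state, which forms $\mathcal S_{H+1}$. Each nonterminal state $s$ has a nonempty set $\mathcal A(s)$ of at most $A$ feasible actions, where $A\ge2$. Let $\mathcal X_h$ be the set of feasible state-action pairs at stage $h$, and let $\mathcal X=\bigcup_h\mathcal X_h$.

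Every episode starts from a fresh draw from a distribution $\rho$ on $\mathcal S_1$. A pair $x\in\mathcal X_h$ leads to a state in $\mathcal S_{h+1}$ drawn from $P(\cdot|x)$. Both $\rho$ and $P$ are fixed and unknown. We write $PV(x)=\sum_{s'}P(s'|x)V(s')$. For a policy $\pi$, let $q^\pi(x)$ be the probability that $\pi$ visits $x$. Thus $q^\pi$ sums to one on each $\mathcal X_h$.

Before episode $k$, the agent chooses a policy $\pi_k$ and the adversary chooses a hidden mean loss $\ell_k\in[0,1]^{\mathcal X}$. An *adaptive* adversary may use $\pi_k$ and everything that happened in earlier episodes. An *oblivious* adversary fixes $\ell_1,\dots,\ell_K$ in advance. With $q_k=q^{\pi_k}$, the regret is

$$\operatorname{Regret}(K)=\sum_{k=1}^K\langle q_k,\ell_k\rangle-\min_\pi\sum_{k=1}^K\langle q^\pi,\ell_k\rangle .$$

### 2.1 Graph Feedback

Each $\mathcal X_h$ carries a fixed directed graph containing all self-loops. A set is *independent* if no edge, in either direction, joins two distinct members. Let $\alpha$ be the largest size of an independent set at any one stage.

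When the agent plays $z\in\mathcal X_h$ in episode $k$, it receives a *report*

$$(c_k(x),s_k(x))\in[0,1]\times\mathcal S_{h+1}\qquad\text{for every } x \text{ with } z\to x .$$

Conditionally on everything up to and including the choice of $z$, the cost $c_k(x)$ has mean $\ell_k(x)$ and the successor $s_k(x)$ has law $P(\cdot|x)$. Costs and successors reported at the same step may be arbitrarily dependent. The agent pays $c_k(z)$ and moves to $s_k(z)$. It does not need to know the graph.

### 2.2 One-Sided Feedback and Bandit Feedback

Feedback is *one-sided* if there is a level $u(x)\in\mathbb R$ such that, within each stage, $z\to x$ whenever $u(x)\le u(z)$. Any two pairs of a stage are then adjacent, so $\alpha=1$. We place no monotonicity or convexity condition on the MDP.

Under *bandit* feedback the only edges are self-loops, so $\alpha\le SA$.

## 3 Algorithm

The algorithm has one parameter, an integer $L\ge8$. Episodes are grouped into *phases* of length $L$, the last of which may be shorter. Set

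$$\eta=\frac1{LH^2},\qquad f(w)=HL\log\Big(1+\frac{w}{HL}\Big).$$

A table $Q_k$ on $\mathcal X$ defines a value function and a policy by

$$V_k(s)=-\frac1\eta\log\Big(\frac1{|\mathcal A(s)|}\sum_{a\in\mathcal A(s)}e^{-\eta Q_k(s,a)}\Big),\qquad \pi_k(a|s)\propto e^{-\eta Q_k(s,a)},\tag{1}$$

with $V_k=0$ at the terminal state.

**Algorithm 1: Paced Q-Learning (PQL)**

Initialize $Q_1(x)=y_1(x)=0$ for all $x\in\mathcal X$. For $k=1,\dots,K$:

1. If $k$ begins a phase, set the buffer $B(x)\leftarrow0$ and the marker $\kappa(x)\leftarrow k$ for all $x$.
2. Compute $V_k$ and $\pi_k$ by (1). Run $\pi_k$ and collect the reports.
3. For every reported pair $x$, set
$$g_k(x)=f\big(V_k(s_k(x))-V_{\kappa(x)}(s_k(x))\big),\qquad y_{k+1}(x)=c_k(x),$$
and then $\kappa(x)\leftarrow k$.
4. For every other pair $x$, set $g_k(x)=0$ and $y_{k+1}(x)=(1-4/L)\,y_k(x)$.
5. For every $h$ and $x\in\mathcal X_h$, add $y_k(x)+g_k(x)$ to $B(x)$. Then withdraw $\min\{B(x),\,H-h+1\}$ from $B(x)$ and add it to $Q_k(x)$ to obtain $Q_{k+1}(x)$.

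An episode takes $\mathcal O(HSA)$ arithmetic operations. The memory is $\mathcal O(HS(A+L))$, since only the value tables of the current phase are kept.

**Main Idea of Algorithm 1** The entry $Q_k(x)$ estimates a loss-to-go *summed over all past episodes*. It has a cost part and a continuation part.

For the cost part, we keep charging the last reported cost $y_k(x)$ until a new report arrives. If reports arrive with probability $o$, each is charged about $1/o$ times. This supplies the importance weight without estimating $o$.

For the continuation part, each reported successor is used once, to evaluate the growth of $V$ since the previous report. That growth is determined before the successor is drawn. We therefore never need an estimate of $P(\cdot|x)$ that is accurate for many value functions at once, which is what usually costs a factor $\sqrt S$.

Both devices need the visitation probabilities to stay nearly constant between reports. A rare report, however, produces a large update. Step 5 spreads that update over later episodes, so the policy moves slowly on every sample path. The resulting lag at $x$ is proportional to the waiting time between its reports. Averaged over the pairs that the agent visits at a stage, this waiting time is $\tilde{\mathcal O}(\alpha)$.

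## 4 Main Results

**Theorem 1.** *Let $8\le L\le K$ and $\delta\in(0,1)$. Put $N=HSA$ for an adaptive adversary and $N=1$ for an oblivious one. With probability at least $1-\delta$, PQL satisfies*

$$\operatorname{Regret}(K)\le H^3L\log A+17H^2L\log\frac{4N}\delta+\frac{640\,H^2\alpha K\log^2L}{L}.\tag{2}$$

*In particular, let $\Lambda=H\log A+\log(4N/\delta)$, and let $L$ be $\lceil8\sqrt{\alpha K/\Lambda}\,\log K\rceil$ clipped to $[8,K]$. Then, with probability at least $1-\delta$,*

$$\operatorname{Regret}(K)\le240\,H^2\sqrt{\alpha K\Lambda}\,\log K.\tag{3}$$

Substituting the values of $\alpha$ from Section 2.2 gives the following.

**Corollary 2.** *Against an adaptive adversary, PQL has regret $\tilde{\mathcal O}(\sqrt{H^5K})$ under one-sided feedback and $\tilde{\mathcal O}(\sqrt{H^5SAK})$ under bandit feedback.*

Known lower bounds show that the dependence on $\alpha$ and $K$ is tight up to logarithms. For every directed graph with $\alpha\ge2$, the problem with one state and one stage already has minimax regret $\Omega(\sqrt{\alpha K})$ once $K=\Omega(\alpha^3)$ [1]. Under bandit feedback, the minimax regret is $\Omega(\sqrt{H^3SAK})$ for sufficiently large $S$, $H$ and $K$ [6]. In that case Theorem 1 is within a factor $\tilde{\mathcal O}(H)$ of optimal. We do not close this gap in $H$.

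The initial states cannot also be left to the adversary. With $H=1$, it could start each episode in a new state and give loss one to a random one of two actions. The expected regret would then be $K/2$, even for the complete graph.

## 5 Overview of Proof

Write $\iota=\log L\ge2$, $\Delta Q_k=Q_{k+1}-Q_k$ and $\Delta V_k=V_{k+1}-V_k$. Let $I_k(x)$ indicate that $x$ is reported in episode $k$. Let $\mathbb E_k$ denote expectation given the earlier episodes and $\ell_k$. Define

$$o_k(x)=\mathbb E_kI_k(x)=\sum_{z\to x}q_k(z),\qquad \psi_k(x)=o_k(x)+\frac2L .$$

The lemmas below are proved in Appendices A–C. The first records the effect of pacing.

**Lemma 3.** *At stage $h$, both $\Delta Q_k$ and $\Delta V_k$ lie in $[0,H-h+1]$. For every $x$,*

$$e^{-1/L}q_k(x)\le q_{k+1}(x)\le e^{1/L}q_k(x),$$

*and the same inequalities hold for $o_k(x)$ and $\psi_k(x)$.*

The independence number enters only through the next lemma, a variant of standard bounds [1, 11].

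**Lemma 4.** *For every $k$, $\ \sum_{x\in\mathcal X}q_k(x)/\psi_k(x)\le2H\alpha\iota$.*

Consider a phase $\{k_0,\dots,k_1\}$. Let $\tau(x)\le L$ be the largest difference between consecutive elements of

$$\{k_0,\ k_1+1\}\cup\{k\in[k_0,k_1]:I_k(x)=1\}.$$

This is the longest wait for a report on $x$ in the phase. Let $\Gamma$ be the sum of $\sum_xq_{k_0}(x)\tau(x)$ over all phases.

**Lemma 5.** *With probability at least $1-\delta/4$,*

$$\Gamma\le\frac{48H\alpha\iota^2K}{L}+HL\log\frac4\delta .$$

We compare both the agent and the best policy with the final value $\langle\rho,V_{K+1}\rangle$. This value is nearly a lower bound on the loss of the best policy.

**Lemma 6 (optimism).** *With probability at least $1-\delta/4$,*

$$\langle\rho,V_{K+1}\rangle-\min_\pi\sum_k\langle q^\pi,\ell_k\rangle\le H^3L\log A+2H^2L\log\frac{4N}\delta+\frac{4HK}L .$$

The agent's loss exceeds the final value by roughly the amount that the table fails to record along the agent's own trajectories.

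**Lemma 7 (decomposition).** *On every sample path,*

$$\sum_k\langle q_k,\ell_k\rangle-\langle\rho,V_{K+1}\rangle\le\frac{HK}{8L}+\sum_k\langle q_k,\ell_k-y_k\rangle+\sum_k\langle q_k,\,y_k+P\Delta V_k-\Delta Q_k\rangle .$$

The first sum on the right is the error from holding old costs. The second comes from sampling and delaying the continuation values.

**Lemma 8.** *With probability at least $1-\delta/4$,*

$$\sum_k\langle q_k,\ell_k-y_k\rangle\le\frac{18H\alpha\iota K}L+HL\log\frac4\delta .$$

**Lemma 9.** *With probability at least $1-\delta/4$,*

$$\sum_k\langle q_k,\,y_k+P\Delta V_k-\Delta Q_k\rangle\le13H\Gamma+HL\log\frac4\delta .$$

**Proof of Theorem 1.** The events of Lemmas 5, 6, 8 and 9 hold together with probability at least $1-\delta$. Adding Lemmas 6 and 7 and substituting the other three bounds gives

$$\operatorname{Regret}(K)\le H^3L\log A+(15H^2+2H)L\log\frac{4N}\delta+\Big(624H^2\alpha\iota^2+18H\alpha\iota+\frac{33H}8\Big)\frac KL .$$

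Since $\iota\ge2$, this implies (2).

For (3), let $L_0=8\sqrt{\alpha K/\Lambda}\,\log K$. If $8\le L_0\le K$, then $L_0\le L\le9L_0/8$, and the right side of (2) is at most

$$17H^2L\Lambda+\frac{640H^2\alpha K\log^2K}{L}\le(153+80)\,H^2\sqrt{\alpha K\Lambda}\,\log K .$$

If $L_0<8$, then $K<\Lambda$. If $L_0>K$, then $K<8\sqrt{\alpha K\Lambda}\log K$, because $\Lambda\ge1$. In both cases (3) follows from $\operatorname{Regret}(K)\le HK$. $\square$

## 6 Example Applications: Inventory Control and Bidding

In both examples we rescale the one-period cost to $[0,1]$. Prices and values need only be disclosed by the end of the episode, when PQL processes the reports.

### 6.1 Inventory Control

Consider a lost-sales system with integer quantities. The state lists the stock on hand by age, together with all outstanding orders. The action is one of at most $A$ order quantities. Demands $D_h$ are independent, with unknown laws that depend only on the stage. If $u(x)$ is the stock available for sale under the pair $x$, the retailer observes the sales $\min\{u(x),D_h\}$.

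The cost is the sum of ordering, holding and disposal costs, minus revenue. An adversary sets the prices and cost functions for each episode, and these may include setup costs and quantity discounts.

The cost and successor of a pair are determined by its sales. If $u(x)\le u(z)$, then

$$\min\{u(x),D_h\}=\min\big\{u(x),\min\{u(z),D_h\}\big\},$$

so playing $z$ yields a report on $x$. The feedback is therefore one-sided.

For any price sequence fixed in advance, PQL has regret $\mathcal O\big(\sqrt{H^5K\log(A/\delta)}\,\log K\big)$ against the best fixed state-dependent ordering policy. This bound does not involve the lead time, the shelf life or the demand support. The running time still scales with the number of states.

### 6.2 Bidding under a Budget

A bidder enters $H$ first-price auctions per episode. The state is the remaining budget, and the action is one of at most $A$ bids on a common grid. The highest competing bids are independent, with unknown stage-dependent laws. The values of the items vary adversarially between episodes.

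Suppose the winning bid is announced, as in [8]. The bidder can then determine the outcome of every bid at least as high as her own, at every budget. Hence $\alpha=1$, and the regret is $\tilde{\mathcal O}(\sqrt{H^5K})$.

If she learns only whether she won, she can still determine the outcome of the same bid at every budget. Then $\alpha\le A$, and the regret is $\tilde{\mathcal O}(\sqrt{H^5AK})$.

## 7 Conclusion

The independence number bounds the regret in episodic MDPs with unknown transitions and adversarial losses, as it does in bandit problems. PQL attains this bound without estimating the transition kernel, the visitation probabilities or the graph. The optimal power of $H$ remains open, as does attaining the same rate when $L$ must be chosen without a bound on $\alpha$.

# Appendices

We use three standard facts. The last two are also applied conditionally.

- **(F1)** If an adapted sequence satisfies $\mathbb E[e^{Z_i}\mid\text{past}]\le1$, then $\mathbb Ee^{\sum_iZ_i}\le1$. By Markov's inequality, $\sum_iZ_i\le\log(1/p)$ with probability at least $1-p$.
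- **(F2)** If $|Z-\mathbb EZ|\le1$, then $\mathbb Ee^Z\le\exp(\mathbb EZ+\operatorname{Var}Z)$. This follows from $e^w\le1+w+w^2$ for $w\le1$.
- **(F3)** (Hoeffding's lemma.) If $Z$ lies in an interval of length $b$, then $\mathbb Ee^Z\le\exp(\mathbb EZ+b^2/8)$.

We write $\kappa_k(x)$ for the marker just after step 1 of episode $k$. It is the latest earlier episode of the current phase in which $x$ was reported, or the first episode of the phase if there is none. We also define

$$\bar g_k(x)=I_k(x)\,P\big(V_k-V_{\kappa_k(x)}\big)(x).$$

## A Missing Proofs for Pacing and Waiting Times

**Proof (Lemma 3).** We use induction on $k$. If $V_1\le\dots\le V_k$, then $g_k\ge0$. Also $y_k\in[0,1]$, and the buffer is never negative. Step 5 therefore gives $0\le\Delta Q_k\le H-h+1$ at stage $h$. By (1),

$$\Delta V_k(s)=-\frac1\eta\log\sum_a\pi_k(a|s)e^{-\eta\Delta Q_k(s,a)},\tag{4}$$

so $\Delta V_k$ lies in the same interval. This completes the induction.

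Next,

$$\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}=e^{-\eta(\Delta Q_k(s,a)-\Delta V_k(s))}\in[e^{-\eta H},e^{\eta H}].$$

The probability of any trajectory thus changes by a factor between $e^{-\eta H^2}=e^{-1/L}$ and $e^{1/L}$. Summing over trajectories proves the claim for $q_k$ and $o_k$. Adding the constant $2/L$ preserves it. $\square$

**Proof (Lemma 4).** Fix $k$ and a stage $h$, and let $p$ be the restriction of $q_k$ to $\mathcal X_h$. For $w>0$, let

$$Y=\{x\in\mathcal X_h:\ p(x)>0,\ o_k(x)\le w\}.$$

We claim that $p(Y)\le2\alpha w$. For any nonempty $Y'\subseteq Y$,

$$\sum_{z\in Y'}p(z)\,p(\{x\in Y':z\to x\})=\sum_{x\in Y'}p(x)\,p(\{z\in Y':z\to x\})\le w\,p(Y').$$

Hence some $z\in Y'$ has out-neighbors in $Y'$ of total mass at most $w$. Its in-neighbors have mass $o_k(z)\le w$.

Starting from $Y'=Y$, select such a vertex, delete it with all its neighbors, and repeat. Each round deletes mass at most $2w$. The selected vertices are independent, so there are at most $\alpha$ rounds. This proves the claim.

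Since $1/\psi_k\le L/2$ and $\psi_k\ge o_k$,

$$\sum_{x\in\mathcal X_h}\frac{p(x)}{\psi_k(x)}=\int_0^{L/2}p(\{1/\psi_k>t\})\,dt\le1+\int_1^{L/2}\frac{2\alpha}t\,dt\le2\alpha\log L .$$

Summing over $h$ proves the lemma. $\square$

**Proof (Lemma 5).** Fix a phase starting at $k_0$ and a pair $x$, and write $o=o_{k_0}(x)$. By Lemma 3, each episode of the phase reports $x$ with conditional probability at least $o/e$.

If $\tau(x)>j$ for an integer $j\ge1$, then some $j$ consecutive episodes of the phase contain no report on $x$. There are at most $L$ possible starting points, so this event has conditional probability at most $Le^{-jo/e}$. For $o>0$, it follows that

$$\mathbb E_{k_0}\tau(x)\le1+\int_0^\infty\min\{1,Le^{-to/e}\}\,dt=1+\frac{e(1+\iota)}o .$$

Using also $o\le1$ and $\tau(x)\le L$, we obtain, for every $o\ge0$,

$$\psi_{k_0}(x)\,\mathbb E_{k_0}\tau(x)\le1+e(1+\iota)+2\le6\iota .$$

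By Lemma 4, the contribution $G=\sum_xq_{k_0}(x)\tau(x)$ of this phase has conditional mean at most $12H\alpha\iota^2$. It lies in $[0,HL]$, and $e^w\le1+2w$ on $[0,1]$. Therefore

$$\mathbb E_{k_0}\exp\Big(\frac{G-24H\alpha\iota^2}{HL}\Big)\le1 .$$

There are $\lceil K/L\rceil\le2K/L$ phases, and (F1) gives the result. $\square$

## B Missing Proofs for Optimism

We first describe the held costs. For each pair $x$, which we suppress in the notation, set

$$d_k=y_k-\ell_k+\frac{y_{k+1}-y_k}{\psi_k},\qquad v_k=\frac{\ell_k+y_k}{\psi_k}.\tag{5}$$

Under $\mathbb E_k$, the only random quantity on the right sides is $y_{k+1}$.

**Lemma 10.** *We have*

$$-\frac{2v_k}L\le\mathbb E_kd_k\le-\frac{2v_k}L+\frac4L,\qquad\operatorname{Var}_kd_k\le v_k,\qquad|d_k-\mathbb E_kd_k|\le\frac L2 .$$

**Proof.** Steps 3 and 4 give

$$y_{k+1}-y_k=I_k(c_k-y_k)-(1-I_k)\frac4Ly_k .$$

Since $\mathbb E_k[I_kc_k]=o_k\ell_k$,

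$$\psi_k\mathbb E_kd_k=\Big(o_k+\frac2L\Big)(y_k-\ell_k)+o_k(\ell_k-y_k)-(1-o_k)\frac4Ly_k=-\frac2L(\ell_k+y_k)+\frac4Lo_ky_k .$$

The first claim follows from $0\le o_ky_k\le\psi_k$.

For the second, use $(c_k-y_k)^2\le c_k+y_k$ and $16/L^2\le2/L$ to get

$$\mathbb E_k(y_{k+1}-y_k)^2\le o_k(\ell_k+y_k)+\frac2Ly_k\le\psi_k^2v_k .$$

The third claim holds because $y_{k+1}\in[0,1]$ and $\psi_k\ge2/L$. $\square$

**Proof (Lemma 6).** Fix a pair $x$ and define

$$U=\sum_k(y_k-\ell_k)-\frac{4K}L,\qquad U'=\sum_k(g_k-\bar g_k).$$

*Costs.* Summation by parts, $y_1=0$ and Lemma 3 give

$$\sum_{k=1}^K\frac{y_k-y_{k+1}}{\psi_k}\le\sum_{k=2}^Ky_k\Big(\frac1{\psi_k}-\frac1{\psi_{k-1}}\Big)\le\sum_{k=1}^K\frac{y_k}{L\psi_k}\le\sum_{k=1}^K\frac{v_k}L .$$

By (5), $U\le\sum_k(d_k+v_k/L-4/L)$. Lemma 10 and (F2) show that

$$\mathbb E_k\exp\Big(\frac{d_k+v_k/L-4/L}{L}\Big)\le1 .$$

Hence $\mathbb Ee^{U/L}\le1$ by (F1), and $\mathbb Ee^{U/(HL)}\le1$ by Jensen's inequality.

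*Continuations.* Condition on the history up to the choice of the pair played at the stage of $x$ in episode $k$. This determines $I_k$ and the function $V_k-V_{\kappa_k(x)}$. By the definition of $f$, the conditional mean of $e^{g_k/(HL)}$ equals

$$1+\frac{\bar g_k}{HL}\le e^{\bar g_k/(HL)} .$$

Hence $\mathbb Ee^{U'/(HL)}\le1$ by (F1).

*Combining the two.* Let $Z(x)=U+U'$. The Cauchy–Schwarz inequality gives

$$\mathbb Ee^{Z(x)/(2HL)}\le1.\tag{6}$$

The intervals $[\kappa_k(x),k)$ with $I_k(x)=1$ are disjoint, and $V_k$ is nondecreasing in $k$ with $V_1=0$. Thus $\sum_k\bar g_k(x)\le PV_{K+1}(x)$. Withdrawals from the buffer never exceed deposits, so

$$Q_{K+1}(x)\le\sum_k\big(y_k(x)+g_k(x)\big)\le\sum_k\ell_k(x)+PV_{K+1}(x)+\frac{4K}L+Z(x).$$

By (1), $V_{K+1}(s)\le Q_{K+1}(s,a)+\eta^{-1}\log A$ for every feasible $a$. Applying these two inequalities stage by stage along any policy $\pi$ gives

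$$\langle\rho,V_{K+1}\rangle\le\sum_k\langle q^\pi,\ell_k\rangle+H^3L\log A+\frac{4HK}L+\langle q^\pi,Z\rangle .$$

It remains to bound the last term for a best policy $\pi$.

For an adaptive adversary, (6) and a union bound give $\max_xZ(x)\le2HL\log(4HSA/\delta)$ with probability at least $1-\delta/4$. Since $q^\pi$ has total mass $H$, the required bound then holds for all policies at once.

For an oblivious adversary, a best policy can be fixed in advance. Apply Jensen's inequality to the probability vector $q^\pi/H$. By (6),

$$\mathbb E\exp\Big(\frac{\langle q^\pi,Z\rangle}{2H^2L}\Big)\le1 .$$

Markov's inequality gives the claim with $N=1$. $\square$

## C Missing Proofs for the Agent's Loss

**Proof (Lemma 7).** By (4), Lemma 3 and (F3),

$$\Delta V_k(s)\ge\sum_a\pi_k(a|s)\Delta Q_k(s,a)-\frac{\eta H^2}8 .$$

Multiply by the probability that $\pi_k$ visits $s$, and sum over all nonterminal states. The left side becomes $\langle\rho,\Delta V_k\rangle+\langle q_k,P\Delta V_k\rangle$. Hence

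$$\langle\rho,\Delta V_k\rangle\ge\langle q_k,\Delta Q_k-P\Delta V_k\rangle-\frac H{8L}.$$

Sum over $k$, use $V_1=0$, and subtract the result from $\sum_k\langle q_k,\ell_k\rangle$. $\square$

**Proof (Lemma 8).** Let $r_k(x)=q_k(x)/\psi_k(x)$ and $\Psi=2H\alpha\iota$. Then $\sum_xr_k(x)\le\Psi$ by Lemma 4. By (5),

$$\sum_k\langle q_k,\ell_k-y_k\rangle=\sum_k\langle r_k,y_{k+1}-y_k\rangle-\sum_k\langle q_k,d_k\rangle .$$

Lemma 3 gives $r_{k+1}\ge e^{-2/L}r_k$, so $r_k-r_{k+1}\le2r_k/L$. Using $y_1=0$ and $L\le K$, the first sum on the right equals

$$\langle r_K,y_{K+1}\rangle+\sum_{k<K}\langle r_k-r_{k+1},y_{k+1}\rangle\le\Psi+\frac{2\Psi K}L\le\frac{3\Psi K}L .$$

For the second sum, note that $\langle q_k,v_k\rangle\le2\Psi$. By Lemma 10, the variable $-\langle q_k,d_k\rangle$ has conditional mean at most $4\Psi/L$ and deviates from that mean by at most $HL/2$. By Cauchy–Schwarz, its conditional variance is at most $H\langle q_k,v_k\rangle\le2H\Psi$.

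Apply (F2) to this variable divided by $HL$, and then (F1). With probability at least $1-\delta/4$,

$$-\sum_k\langle q_k,d_k\rangle\le\frac{6\Psi K}L+HL\log\frac4\delta .$$

Adding the two bounds proves the lemma. $\square$

**Proof (Lemma 9).** We split the summand into three parts:

$$y_k+P\Delta V_k-\Delta Q_k=\underbrace{(P\Delta V_k-\bar g_k)}_{\text{unreported growth}}+\underbrace{(y_k+g_k-\Delta Q_k)}_{\text{buffered amount}}+\underbrace{(\bar g_k-g_k)}_{\text{sampling error}} .$$

Fix a phase $\{k_0,\dots,k_1\}$ and a pair $x\in\mathcal X_h$, and suppress $x$. We first show that, within the phase, the partial sums of each of the first two parts lie in $[0,H\tau]$.

*Unreported growth.* Let $j$ be the latest episode in $[k_0,k]$ that reports $x$, or $k_0$ if there is none. The sum telescopes:

$$\sum_{i=k_0}^k(P\Delta V_i-\bar g_i)=P(V_{k+1}-V_j).$$

Since $k+1-j\le\tau$, Lemma 3 places this in $[0,H\tau]$.

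*Buffered amount.* The partial sum up to $k$ is the content $B\ge0$ of the buffer after episode $k$. Suppose $B>0$. Let $j\ge k_0$ be the smallest index such that the buffer is nonempty after each of the episodes $j,\dots,k$. The buffer is empty before the deposit of episode $j$, and each of these episodes withdraws exactly $H-h+1$.

We have $y_i\le1$. Since $f(w)\le w$, Lemma 3 at stage $h+1$ gives $g_i\le I_i(H-h)(i-\kappa_i)$. The waiting times telescope, so

$$\sum_{i=j}^kI_i(i-\kappa_i)\le k-\kappa_j\le k-j+\tau .$$

Therefore

$$B\le(k-j+1)+(H-h)(k-j+\tau)-(H-h+1)(k-j+1)\le H\tau .$$

*Weighting by $q_k$.* Let $a_k$ be the sum of the first two parts, and let $b_k=\sum_{i=k_0}^ka_i\in[0,2H\tau]$. Lemma 3 gives $q_k\le eq_{k_0}$ and $q_k-q_{k+1}\le q_k/L$ throughout the phase. Summation by parts yields

$$\sum_{k=k_0}^{k_1}q_ka_k=q_{k_1}b_{k_1}+\sum_{k=k_0}^{k_1-1}(q_k-q_{k+1})b_k\le4eH\,q_{k_0}\tau .$$

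Summed over all pairs and phases, the first two parts contribute at most $4eH\Gamma$.

*Sampling error.* For a reported pair $x$, let

$$w_k(x)=\big(V_k-V_{\kappa_k(x)}\big)(s_k(x)),$$

and let $w_k(x)=0$ otherwise. By Lemma 3, $0\le w_k(x)\le\omega_k(x)$, where $\omega_k(x)=H\,I_k(x)\,(k-\kappa_k(x))$.

Within a phase, the waiting times $I_k(x)(k-\kappa_k(x))$ sum to at most $L$, and each is at most $\tau(x)$. Consequently,

$$J:=\sum_k\sum_xq_k(x)\,\omega_k(x)^2\le eH^2L\,\Gamma .$$

Since $g_k=f(w_k)\ge w_k-w_k^2/(2HL)$,

$$\sum_k\langle q_k,\bar g_k-g_k\rangle\le\frac J{2HL}+\sum_{k,h}m_{k,h},\qquad m_{k,h}=\sum_{x\in\mathcal X_h}q_k(x)\big(\bar g_k(x)-w_k(x)\big).$$

Condition on the history up to the choice of the pair played at stage $h$ of episode $k$. This determines $\omega_k$ and $\bar g_k$ on $\mathcal X_h$. Whatever the dependence among the reports, $m_{k,h}$ has conditional mean zero and lies in an interval of length $\sum_{x\in\mathcal X_h}q_k(x)\omega_k(x)$. By Jensen's inequality, the square of this length is at most $\sum_{x\in\mathcal X_h}q_k(x)\omega_k(x)^2$.

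Apply (F3) to $m_{k,h}/(HL)$, and then (F1) over the steps $(k,h)$ in time order. With probability at least $1-\delta/4$,

$$\sum_{k,h}m_{k,h}\le\frac J{8HL}+HL\log\frac4\delta .$$

The sampling error thus contributes at most $\tfrac58eH\Gamma+HL\log(4/\delta)$. Since $(4+\tfrac58)e<13$, the lemma follows. $\square$
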